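\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\newcommand{\lam}{\lambda}
\newcommand{\Sine}{\mathrm{Sine}_\beta}
\newcommand{\Tr}{\operatorname{Tr}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}

\title{Microscopic Universality of Restricted Trace Ensembles:\\
Polynomial Constraints and a Sharp Bound on Their Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study ensembles of $n$ eigenvalues with Dyson index $\beta>0$ in which the traces of finitely many polynomials are fixed exactly. The polynomials have distinct degrees, the one of highest degree is confining, and the prescribed values per eigenvalue converge to an interior point of their possible range. We determine the limiting density. At every point where it is positive, we prove that all rescaled correlation functions converge locally uniformly to those of the $\Sine$ process. For $\beta=2$ and one constraint this establishes, for all confining polynomials, the bulk universality conjectured by Akemann and Vernizzi. The support may have several intervals and singular points, and no equivalent canonical ensemble need exist. We then fix the first $m$ moments, at values drawn from a canonical ensemble with a regular one-cut polynomial potential. The law of the local bulk statistics converges in probability to $\Sine$ if and only if $m=o(n)$. Limits are identified through the loop equation characterization of Bourgade--Huang and Riabov.
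\end{abstract}

\section{Introduction}

The local statistics of an $n\times n$ Hermitian matrix with weight $\exp[-n\Tr V(M)]$ follow the sine law in the bulk, for a large class of potentials \cite{PS}. Corresponding results hold at every Dyson index $\beta$ \cite{BEY,Sh}. In a restricted trace ensemble (RTE) this canonical weight is replaced by the constraint $\delta(A^2-\frac1n\Tr V(M))$. The quadratic case goes back to Rosenzweig and Bronk (see \cite{Mehta}), and polynomial $V$ was considered in \cite{ACMV}. The weight no longer factorizes over the eigenvalues, and the correlation functions are not determinantal.

Akemann and Vernizzi \cite{AV} found that the constraint changes the macroscopic two-point resolvent. They also derived the sine law at the origin for $V(M)=M^{2p}$, and conjectured that it holds for more general RTEs. Their derivation uses an inverse Laplace transform and a termwise expansion. G\"otze and Gordin \cite{GG}, who regard it as heuristic, proved the sine law throughout the bulk for $V(M)=M^2$. Liu and Zhou \cite{LZ} treated the quadratic constraint for $\beta=1,2,4$, including the edge, and a non-Hermitian version was solved in \cite{ACV}. In these works a rescaling of $M$ connects the RTE with a canonical ensemble, which requires a homogeneous constraint. We know of no proof for a general polynomial.

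Here we prove the conjecture in the bulk for every confining polynomial. We allow every $\beta>0$ and any fixed number of simultaneous constraints, subject to assumption (A) below. In the macroscopic limit the spectral density maximizes the logarithmic energy functional under the constraints, with the constraint of highest degree relaxed to an inequality (Theorem \ref{macro}). When the inequality is strict, no canonical ensemble built from the same polynomials has the prescribed traces. In the microscopic limit this makes no difference: all correlation functions converge locally uniformly to those of $\Sine$ wherever the density is positive (Theorem \ref{micro}).

The explanation offered in \cite{AV} is that a global constraint should leave local statistics alone. Since $n$ traces determine the spectrum, this can only be true for a limited number of constraints. Theorem \ref{many} locates the limit. If $\Tr M,\dots,\Tr M^m$ are fixed at values drawn from a regular one-cut canonical ensemble, then the bulk statistics are universal exactly when $m=o(n)$.

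We integrate by parts directly on the constraint surface. The usual vector field $(x-z)^{-1}$ of the loop equations \cite{Joh} is not tangent to this surface. We correct it by a weighted polynomial which is concentrated at distance $1/m$ from $z$. The resulting loop equation contains neither a potential nor Lagrange multipliers. Its limit is the hierarchy which characterizes $\Sine$, by the theorem of Bourgade and Huang \cite{BH} for rational $\beta$ and of Riabov \cite{Ri} for all $\beta$. That theorem is an essential input. Our moment bounds follow the recursive scheme of Bourgade, Mody and Pain \cite{BMP}, whose local law is also used for Theorem \ref{many}. The macroscopic argument adapts the large deviation method of \cite{BG}, which was applied to Schatten balls in \cite{KPT}. The loss of the highest constraint is known for other micro-canonical ensembles \cite{Nam}.

Section \ref{s2} treats the macroscopic limit, Section \ref{s3} the microscopic limit, and Section \ref{s4} a growing number of constraints. Three deterministic estimates are proved in the appendices.

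\section{The macroscopic limit: the spectral density}\label{s2}

Fix $\beta>0$ and real polynomials $V=(V_1,\dots,V_r)$ of degrees $1\le d_1<\dots<d_r=d$. For $\lam\in\R^n$ with $n\ge d$ put
\[
\Delta(\lam)=\prod_{i<j}(\lam_j-\lam_i),\qquad T(\lam)=\sum_iV(\lam_i),\qquad L=\frac1n\sum_i\delta_{\lam_i}.
\]
We write $\nu(f)=\int f\,d\nu$. A nontrivial combination of the $V_l'$ has fewer than $d$ zeros, so $T$ is a submersion on $\{\Delta\ne0\}$. On this set $\delta(T-t)\,d\lam$ means the measure $\sigma_t$ given by surface measure on $\{T=t\}$ divided by $\mathcal J=\det(DT\,DT^{\top})^{1/2}$. If $\{T=t\}$ is bounded and $0<Z<\infty$, we call
\begin{equation}\label{RTE}
\Prob=Z^{-1}|\Delta|^\beta\sigma_t,\qquad Z=\int|\Delta|^\beta d\sigma_t,
\end{equation}
an \emph{RTE of degree $d$}. For $\beta=1,2,4$ it is the eigenvalue law of $\prod_l\delta(\Tr V_l(M)-t_l)\,dM$ on real symmetric, Hermitian or quaternion self-dual matrices.

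A polynomial is \emph{confining} if it has positive even degree and positive leading coefficient. For a fixed set of constraints we assume:
\begin{quote}
(A) $V_r$ is confining, and $t=na^{(n)}$, where $a^{(n)}$ converges to a point $a$ in the interior of the convex hull of $V(\R)\subset\R^r$.
\end{quote}
For $r=1$ the condition on $a$ is simply $a>\min V$.

Let $\Sigma(\nu)=\iint\log|x-y|\,d\nu\,d\nu$. For a confining polynomial $U$, the canonical ensemble has density proportional to
\begin{equation}\label{can}
|\Delta(\lam)|^\beta\exp\Big[-\frac{\beta n}2\sum_iU(\lam_i)\Big].
\end{equation}
Its equilibrium measure is the unique maximizer of $\Sigma(\nu)-\nu(U)$ over probability measures. It has a continuous, compactly supported density $\rho$, which is analytic where it is positive \cite{DKM,ST}. Finally, let $\mathcal K_a$ be the set of probability measures with
\[
\nu(V_r)\le a_r,\qquad \nu(V_l)=a_l\quad(l<r).
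\]

\begin{theorem}\label{macro}
Assume {\rm(A)}. The RTE is well defined for large $n$. The functional $\Sigma$ has a unique maximizer $\mu$ on $\mathcal K_a$, and $\mu$ is the equilibrium measure of a confining polynomial $U=\tau\cdot V$, $\tau\in\R^r$. For every weak neighbourhood $\mathcal O$ of $\mu$ there is $c>0$ such that $\Prob(L\notin\mathcal O)\le e^{-cn^2}$ for large $n$.
\end{theorem}

For example, let $V=(x^2,x^4)$ and $a=(1,a_2)$ with $a_2>2$. Then $\mu$ is the semicircle law, whose fourth moment is only $2$. No confining potential $\tau\cdot V$ has an equilibrium measure with the moments $a$, because that measure would maximize $\Sigma$ on $\mathcal K_a$.

\subsection{The variational problem}

Measures in $\mathcal K_a$ have uniformly bounded $d$-th moments. Hence $\mathcal K_a$ is weakly compact and $\Sigma$ is upper semicontinuous on it. Moreover $\Sigma$ is concave, and strictly so where it is finite \cite{ST}.

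The vectors $\nu(V)$, for $\nu$ with bounded compactly supported density, form a convex set whose closure contains $V(\R)$. This set therefore contains a neighbourhood of $a$. Thus $\Sigma^*(a')=\sup_{\mathcal K_{a'}}\Sigma$ is finite near $a$, and the maximizer $\mu$ exists and is unique.

The function $\Sigma^*$ is concave and nondecreasing in $a'_r$. It has a supergradient $\tau$ at $a$, with $\tau_r\ge0$. Put $U=\tau\cdot V$. For every $\nu$ with finite $d$-th moment,
\[
\Sigma(\nu)\le\Sigma^*(\nu(V))\le\Sigma(\mu)+\nu(U)-\tau\cdot a .
\]
Taking $\nu=\mu$ gives $\mu(U)=\tau\cdot a$. So $\mu$ maximizes $\Sigma(\nu)-\nu(U)$ among such $\nu$. If $U$ were bounded above on a half-line, uniform measures on long intervals would contradict this. Hence $U$ is confining and $\mu$ is its equilibrium measure.

Since $\mu$ has no atoms, for any given $E\in\R$ we can choose $\phi_1,\dots,\phi_r\in C_c^\infty(\R\setminus\{E\})$ with
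\begin{equation}\label{dual}
\mu(V_l'\phi_j)=\delta_{lj}.
\end{equation}

\subsection{The partition function}

We first show that for every weakly closed set $\mathcal F$,
\begin{equation}\label{upper}
\limsup_n\frac2{\beta n^2}\log\int_{L\in\mathcal F}|\Delta|^\beta d\sigma_t\le\sup_{\mathcal F\cap\mathcal K_a}\Sigma .
\end{equation}
On $\{T=t\}$ we have $L(x^d)\le C$, so $|\lam_i|\le n$ for large $n$. For a set $I$ of $d$ indices, the matrix $(V_l'(\lam_i))_{i\in I}$ is a Vandermonde matrix times a fixed injective matrix. Its smallest singular value is at least $n^{-C}|\Delta(\lam_I)|$, and so $\mathcal J\ge n^{-C}|\Delta(\lam_I)|^r$. The geometric mean over all $I$ gives
\[
\mathcal J\ge n^{-C}|\Delta|^{\epsilon_n},\qquad \epsilon_n=r\tbinom d2\big/\tbinom n2 .
\]
Project the surface onto the coordinate planes of dimension $n-r$. By the area formula and B\'ezout's theorem its area is at most $\binom nrd^r(2n)^{n-r}$. The integral in \eqref{upper} is thus at most $e^{Cn\log n}\sup|\Delta|^{\beta-\epsilon_n}$, the supremum being over its domain. In particular $Z<\infty$.

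Any sequence of configurations in these domains has a subsequence along which $L\to\nu\in\mathcal F\cap\mathcal K_a$. Truncating the logarithm from below and using the moment bound, we get $\limsup 2n^{-2}\log|\Delta|\le\Sigma(\nu)$ along it. This proves \eqref{upper}.

For the lower bound let $y_i$, $i<n$, be the $i/n$-quantiles of $\mu$, and let
\[
y_n=C_0+\big(n(a_r-\mu(V_r))/v\big)^{1/d}.
\]
Here $v$ is the leading coefficient of $V_r$, and $C_0-1$ lies to the right of the supports of $\mu$ and the $\phi_j$. The gaps of $y$ are at least $c/n$, and $T(y)/n\to a$. The maps
\[
u\mapsto n^{-1}\sum_iV\big(y_i+u\cdot\phi(y_i)\big)
\]
converge locally in $C^1$. By \eqref{dual} the limit has derivative $I$ at $u=0$. So some $u=o(1)$ moves $y$ onto $\{T=t\}$.

Choose $r$ of the new coordinates which converge to points of $\operatorname{supp}\mu$ at which the vectors $V'$ are linearly independent. Changing each of the other coordinates by at most $n^{-4}$ changes $T$ by $O(n^{-3})$. By the inverse function theorem, a change of size $O(n^{-3})$ in the chosen coordinates restores $T=t$. We obtain a set of $\sigma_t$-measure at least $cn^{-4n}$, on which all gaps are at least $c/n$ and $L\to\mu$ uniformly. The gap bound gives
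\[
n^{-2}\sum_{i\ne j}\log_+\frac{\eta}{|\lam_i-\lam_j|}\le C\eta\qquad(\eta>0),
\]
so on this set $2n^{-2}\log|\Delta|\ge\Sigma(\mu)-o(1)$. Therefore
\begin{equation}\label{lower}
\liminf_n\frac2{\beta n^2}\log Z\ge\Sigma(\mu).
\end{equation}
If $\mu\notin\mathcal F$, the right side of \eqref{upper} is strictly less than $\Sigma(\mu)$. This proves Theorem \ref{macro}. \qed

\section{The microscopic limit: universality}\label{s3}

We normalize the process $\Sine$ of \cite{VV} to have intensity one. It has continuous correlation functions $R_k^{\beta}$, as the proof below also shows. For $\beta=2$,
\begin{equation}\label{sine}
R_k^{2}(\xi)=\det_{1\le i,j\le k}\left[\frac{\sin\pi(\xi_i-\xi_j)}{\pi(\xi_i-\xi_j)}\right].
\end{equation}
We use the following result, which is \cite[Theorem 1.5]{BH} for rational $\beta$ and \cite[Corollary 2.8]{Ri} in general.

\medskip\noindent\textbf{Characterization of $\Sine$.} \emph{Let}
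\[
u(w)=b_0+b_1w+\sum_j\Big(\frac1{x_j-w}-\frac{x_j}{1+x_j^2}\Big),\qquad w\in\C\setminus\R,
\]
\emph{where $b_0\in\R$, $b_1\ge0$ and the real points $x_j$ are random, with $\sum_j(1+x_j^2)^{-1}<\infty$. Suppose that each $u(w)$ has moments of all orders, and that for all $k\ge0$ and $w,w_1,\dots,w_k\in\C\setminus\R$,}
\begin{equation}\label{hier}
\E\Big[\Big(u(w)^2+1+\big(\tfrac2\beta-1\big)u'(w)\Big)\prod_{j}u(w_j)
+\frac2\beta\sum_j\partial_{w_j}\frac{u(w)-u(w_j)}{w-w_j}\prod_{l\ne j}u(w_l)\Big]=0 .
\end{equation}
\emph{Then the points $x_j/\pi$ form the $\Sine$ process.}

\medskip
The $k$-point correlation function of the RTE is
\begin{equation}\label{Rk}
R_{k,n}(x)=\frac{n!}{(n-k)!\,Z}\int_{\R^{n-k}}|\Delta(x,y)|^\beta\,\sigma_{t-T(x)}(dy).
\end{equation}
At a point $E$ with limiting density $\rho(E)>0$, the local process is $\Xi_n=\sum_i\delta_{n\rho(E)(\lam_i-E)}$. Point processes carry the vague topology.

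\begin{theorem}\label{micro}
Let $\beta>0$, assume {\rm(A)}, and let $\rho$ be the density of $\mu$. For every $E$ with $\rho(E)>0$, the process $\Xi_n$ converges in law to $\Sine$. For every $k$,
\begin{equation}\label{main}
\frac1{(n\rho(E))^k}\,R_{k,n}\Big(E+\frac{\xi_1}{n\rho(E)},\dots,E+\frac{\xi_k}{n\rho(E)}\Big)\longrightarrow R_k^\beta(\xi),
\end{equation}
uniformly for $\xi$ in compact subsets of $\R^k$.
\end{theorem}

The case $\beta=2$, $r=1$, $V=x^{2p}$, $E=0$ is the result of \cite{AV}. From now on we translate so that $E=0$.

\subsection{The loop equation on the constraint surface}

An \emph{ensemble of order $m$} is a mixture of RTEs of degree at most $m$. Let $\mathcal P_m$ be the space of complex polynomials of degree less than $m$. Consider a smooth vector field $X=\sum_iX_i\partial_i$ on $\R^n$ such that
\begin{equation}\label{tang}
X_i=X_j\ \text{ when }\lam_i=\lam_j,\qquad \sum_iX_iQ(\lam_i)=0\ \text{ for all }Q\in\mathcal P_m,
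\end{equation}
and put
\[
\mathcal DX=\sum_i\partial_iX_i+\beta\sum_{i<j}\frac{X_i-X_j}{\lam_i-\lam_j}.
\]
This is a smooth function. If $X$ is real, its flow preserves $\{\Delta\ne0\}$ and the constraint function of any RTE of degree at most $m$. The flow changes $|\Delta|^\beta\sigma_t$ at the logarithmic rate $\mathcal DX$. Since total mass is preserved, $\E\,\mathcal DX=0$. This extends to complex $X$ by linearity, and to ensembles of order $m$ when $\mathcal DX$ is bounded. Applied to $\Theta X$, for a scalar function $\Theta$, it reads
\begin{equation}\label{ibp}
\E[\Theta\,\mathcal DX+X\Theta]=0 .
\end{equation}

To construct $X$ we need a weight. Fix $\ell>0$ and $J=[-\ell,\ell]$. Let $\nu_0$ be a smooth even probability density, supported in $J$ and nonincreasing on $[0,\ell]$. Put
\[
g(z)=\int\log\frac{|z-y|}{|y|}\,\nu_0(y)\,dy,\qquad h(z)=h(\bar z)=\Re\sqrt{1-\ii z}\quad(\Im z\ge0),
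\]
\begin{equation}\label{weights}
W(z)=e^{-mg(z)-6h(mz)},\qquad \omega(x)=W(x)^2e^{2h(mx)} .
\end{equation}
For $p\in\mathcal P_m$ let $\|p\|_W=\sup_\C|p|W$, and define
\[
\gamma=\min_{\|p\|_W=1}mL(\omega|p|^2).
\]
Thus $\gamma$ measures how well the eigenvalues control a polynomial. The following facts are proved in Appendix \ref{A}.

\begin{lemma}\label{poly}
Let $p\in\mathcal P_m$ with $\|p\|_W=1$. With constants independent of $m$ and $p$,
\begin{equation}\label{bern}
|p(z)|\le\frac{e^{Cm|z-x|}}{W(x)},\qquad |p^{(j)}(x)|\le\frac{C_jm^j}{W(x)}\qquad(x\in\R,\ z\in\C).
\end{equation}
There is $x_*\in J$ with $|p(x_*)|W(x_*)=1$, and for any such point
\begin{equation}\label{cell}
mL(\omega|p|^2)\ge c\,mL\big([x_*-c_0/m,\ x_*+c_0/m]\big).
\end{equation}
\end{lemma}

Next we introduce the resolvent on the two scales $1/n$ and $1/m$:
\[
s(z)=L\Big(\frac1{x-z}\Big),\quad S(w)=s(w/n),\quad s_*=s(\ii/m),\quad \Lambda=1+|S(\ii)|,\quad\eps=\frac mn .
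\]
We have $\sum_i|n\lam_i-\ii|^{-2}=\Im S(\ii)$. Hence $S$ and its derivatives are $O(\Lambda)$ on compact subsets of $\C\setminus\R$, and so is the derivative of the difference quotient of $S$.

Let $\hat L$ be the image of $m(1+m^2x^2)^{-1}L(dx)$ under the map $x\mapsto\arctan mx\in\R/\pi\mathbb Z$. Its mass is $\Im s_*$. Let $\delta_*$ be the bounded-Lipschitz distance from $\hat L$ to the uniform measure of the same mass. Finally put $\mathcal G_c=\{\gamma\ge c,\ |s_*|\le1/c\}$.

\begin{lemma}\label{loop}
Let $m=o(n)$, fix $c>0$, and let $w,w'$ lie in a fixed compact subset of $\C\setminus\R$. For large $n$ there is a smooth function $\chi:\R^n\to[0,1]$, independent of $w,w'$, which equals $1$ on $\mathcal G_c$ and is supported in $\mathcal G_{c/2}$. There is also a smooth field $X=X^{w}$ on $\{\gamma>0\}$ which satisfies \eqref{tang}. On $\mathcal G_{c/2}$,
\begin{align}
-\frac2{\beta n^2}\mathcal DX&=(S(w)-s_*)(S(w)-\bar s_*)+\big(\tfrac2\beta-1\big)S'(w)+O\big((\eps+\delta_*)\Lambda\big),\label{L1}\\
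-\frac1{n^2}XS(w')&=\partial_{w'}\frac{S(w)-S(w')}{w-w'}+O(\eps\Lambda^2),\label{L2}\\
\frac1{n^2}X\chi&=O(\eps\Lambda).\label{L3}
\end{align}
\end{lemma}

The proof is given in Appendix \ref{B}. Since $\Lambda\le1+n$, these bounds justify \eqref{ibp} whenever $\Theta$ is a positive integer power of $\chi$ times a polynomial in values of $S$.

\subsection{Moment bounds and identification of the limit}

\begin{lemma}\label{mom}
For any ensemble of order $m=o(n)$, and all large $n$,
\[
\|\chi S(\ii)\|_{2q}\le C(\sqrt q+q\eps)\qquad\text{for all integers }q\ge2 .
\]
In particular $\limsup_n\E\exp(A\chi\Lambda)<\infty$ for every $A$.
\end{lemma}

\begin{proof}
Use \eqref{ibp} with $w=\ii$ and $\Theta=\chi^{2q}S(\ii)^{q-2}S(-\ii)^q$. The right side of \eqref{L1} is $S(\ii)^2+O(\Lambda)$, and that of \eqref{L2} is $O(\Lambda+\eps\Lambda^2)$. Put $Y=\chi|S(\ii)|$, so that $\chi\Lambda\le1+Y$. Then
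\[
\E Y^{2q}\le C(1+q\eps)\,\E(1+Y)Y^{2q-2}+Cq\,\E(1+Y)Y^{2q-3}.
\]
If $y=\|Y\|_{2q}\ge1$, H\"older's inequality gives $y^2\le C(1+q\eps)y+Cq$, which is the first claim. The second follows by expanding the exponential, because $\eps\to0$.
\end{proof}

\begin{proposition}\label{crit}
Consider ensembles of order $m=o(n)$. Suppose that for some $b\in\R$, $\rho_0>0$ and $c>0$:
\begin{enumerate}
\item[\rm(a)] $s(\zeta/m)\to b+\ii\pi\rho_0$ in probability, for each $\zeta$ with $\Im\zeta>0$;
\item[\rm(b)] $\Prob(\gamma\ge c)\to1$.
\end{enumerate}
Then $\sum_i\delta_{n\rho_0\lam_i}$ converges in law to $\Sine$.
\end{proposition}

\begin{proof}
After decreasing $c$ we have $\Prob(\chi=1)\to1$. The identity
\[
s(\zeta/m)=\Re s_*+\int\frac{1+\zeta\tan\alpha}{\tan\alpha-\zeta}\,\hat L(d\alpha)
\]
is the Herglotz representation of $s(\cdot/m)$. So (a) implies $\hat L\to\rho_0\,d\alpha$ weakly in probability, and hence $\delta_*\to0$ in probability.

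By Lemma \ref{mom}, $\Lambda$ is tight. Thus $S$ is tight for locally uniform convergence on $\C\setminus\R$. Let $S_\infty$ be a subsequential limit in law. It is a Herglotz function whose representing measure is the vague limit of $\sum_i\delta_{n\lam_i}$, hence a point configuration \cite[Lemma 2.1]{BH}. It has all moments by Fatou's lemma.

Apply \eqref{ibp} with $\Theta=\chi^{k+2}\prod_{j\le k}(S(w_j)-b)$ and multiply by $-2/(\beta n^2)$. The errors from Lemma \ref{loop} are $O((\eps+\delta_*)(\chi\Lambda)^{k+1})$. Since $\delta_*$ is bounded on the support of $\chi$, they tend to zero in $L^1$. The main terms are $O((\chi\Lambda)^{k+2})$, so they are uniformly integrable. In the limit we obtain \eqref{hier} for $S_\infty-b$, with the constant $1$ replaced by $\pi^2\rho_0^2$. Therefore
\[
u(w)=\frac{S_\infty(w/(\pi\rho_0))-b}{\pi\rho_0}
\]
satisfies \eqref{hier} exactly. The characterization identifies every subsequential limit.
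\end{proof}

\subsection{Microscopic $k$-point correlation functions}

We now prove Theorem \ref{micro}. Choose $\ell$ so that $\rho$ is positive on $[-2\ell,2\ell]$.

\emph{Convergence in law.} Let $d_K$ be the supremum distance between the distribution functions of $L$ and $\mu$. By Theorem \ref{macro} it tends to zero in probability. Choose $m\to\infty$ so slowly that $m=o(n)$ and $md_K\to0$ in probability. The RTE is an ensemble of order $m$ once $m\ge d$. If $s_\mu$ is the Stieltjes transform of $\mu$, then
\[
|s(\zeta/m)-s_\mu(\zeta/m)|\le\pi md_K/\Im\zeta .
\]
This gives (a) with $\rho_0=\rho(0)$, and \eqref{cell} gives (b). So Proposition \ref{crit} applies.

\emph{Exponential moments.} Now take $m=d$ instead. Then $|s_*|\le d$, and $\gamma$ is a weakly continuous function of $L$ which is positive at $\mu$. For a suitable cutoff, Theorem \ref{macro} gives $\Prob(\chi\ne1)\le e^{-cn^2}$. Since $\Lambda\le1+n$, Lemma \ref{mom} yields
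\begin{equation}\label{expm}
\limsup_n\E e^{A\Lambda}<\infty\qquad\text{for every }A .
\end{equation}
The number of points of $\Xi_n$ in a bounded interval is $O(\Lambda)$. Hence the factorial moment measures of $\Xi_n$ converge vaguely to those of $\Sine$. To obtain \eqref{main} it remains to prove asymptotic equicontinuity. We use the following estimate from Appendix \ref{Cc}.

\begin{lemma}\label{prod}
For finitely many real numbers $\eta_j$ and for $|\alpha|\le C_0$, put
\[
P(\xi)=|\Delta(\xi)|^\beta\prod_{i\le k}\Big(e^{\alpha\xi_i}\prod_j|\xi_i-\eta_j|^\beta\Big),\qquad
\Lambda_\eta=1+\Big|\sum_j\frac1{\eta_j-\ii}\Big| .
\]
The H\"older norm of $P$ on $[-K,K]^k$, with exponent $\min(\beta,1)$, is at most $e^{C\Lambda_\eta}\int_{[-1,1]^k}P\,d\xi$. Here $C$ depends only on $\beta,k,K,C_0$.
\end{lemma}

\emph{Comparison of constraint surfaces.} In \eqref{Rk} take $x=\xi/n$ with $\xi\in[-K,K]^k$ and $K\ge1$. The level of $y$ is $t_0+v$, where
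\[
t_0=t-kV(0),\qquad v=-n^{-1}V'(0)\sum_i\xi_i+O(n^{-2}).
\]
With $\phi$ from \eqref{dual}, define the $r\times r$ matrix $G_{lj}(y)=n^{-1}\sum_iV_l'(y_i)\phi_j(y_i)$. Let $\mathcal A=\{T(y)=t_0,\ \|G-I\|\le1/4\}$. On $\mathcal A$ let $\Phi$ be the time-one map of
\begin{equation}\label{flow}
\dot y_i=n^{-1}\phi(y_i)\cdot G(y)^{-1}v .
\end{equation}
This flow satisfies $\dot T=v$. It moves each coordinate by $O(n^{-2})$ and fixes a neighbourhood of $0$. So $\Phi^*\sigma_{t_0+v}=\det(D\Phi)\,\sigma_{t_0}$, and $\Phi(\mathcal A)$ contains the part of $\{T=t_0+v\}$ where $\|G-I\|\le1/8$. The remaining part contributes $O(e^{-cn^2})$ to \eqref{Rk}, uniformly in $\xi$. This follows from \eqref{upper} for $n-k$ eigenvalues, from \eqref{lower}, and from $|\Delta(x,y)|\le e^{Cn\log n}|\Delta(y)|$.

Write
\begin{equation}\label{Bdef}
B(f)=\iint\frac{f(x_1)-f(x_2)}{x_1-x_2}\,L(dx_1)L(dx_2),
\end{equation}
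with the value $f'$ on the diagonal. In the present computation $L$ refers to the configuration $(x,y)$. The divergence of \eqref{flow} is $O(1/n)$, and $\phi(x_i)=0$. Hence the logarithm of $|\Delta(x,y)|^\beta$ times the Jacobian changes at the rate
\[
\frac{\beta n}2\,B(\phi)\cdot G^{-1}v+O(1/n).
\]
The vector $B(\phi)$ and the matrix $G^{-1}$ are bounded. They change by $O(1/n)$ along the flow, and also when $x$ is replaced by $0$. Therefore
\[
|\Delta(x,\Phi y)|^\beta\det D\Phi=|\Delta(x,y)|^\beta\exp\Big[\alpha(y)\sum_i\xi_i+O(1/n)\Big],
\]
where $\alpha(y)$ is bounded and independent of $\xi$. It follows that
\begin{equation}\label{repr}
n^{-k}R_{k,n}(\xi/n)=e^{O(1/n)}\int_{\mathcal A}P_y(\xi)\,\pi_n(dy)+O(e^{-cn^2}).
\end{equation}
Here $P_y$ is the function of Lemma \ref{prod} with $\eta=ny$ and $\alpha=\alpha(y)$, and the positive measure $\pi_n$ does not depend on $\xi$.

We have $\Lambda_{ny}\le\Lambda(x,\Phi y)+C$, since only points at a fixed distance from $0$ have moved. Apply Lemma \ref{prod} and then undo the change of variables. The H\"older norm of the integral in \eqref{repr} is at most
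\[
\int_{\mathcal A}\int_{[-1,1]^k}e^{C\Lambda_{ny}}P_y(\xi)\,d\xi\,\pi_n(dy)\le C\,\E\big[\mathcal N^ke^{C\Lambda}\big],
\]
where $\mathcal N\le2\Lambda$ counts the eigenvalues in $[-1/n,1/n]$. This is bounded by \eqref{expm}. The Arzel\`a--Ascoli theorem and the vague convergence now give \eqref{main}. \qed

\section{Many constraints: the threshold of universality}\label{s4}

A confining polynomial $U$ is \emph{one-cut regular} if two conditions hold. Its equilibrium density is $\sqrt{(x-x_-)(x_+-x)}$ on $[x_-,x_+]$ times a positive analytic function, and zero elsewhere. Also, $U(x)/2-\int\log|x-y|\,\mu(dy)$ attains its minimum only on $[x_-,x_+]$. The Gaussian potential is an example.

For $\deg U\le m\le n$ let $T=(\sum_i\lam_i,\dots,\sum_i\lam_i^m)$. Draw $t$ from the law of $T$ under the canonical ensemble \eqref{can}, and let $\Prob^t$ be the RTE \eqref{RTE} with these $m$ constraints. By the coarea formula $\Prob^t$ is almost surely well defined, and it is the conditional law of \eqref{can} given $T=t$.

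\begin{theorem}\label{many}
Let $\beta>0$, let $U$ be one-cut regular, let $E\in(x_-,x_+)$, and let $\deg U\le m=m_n\le n$. The random law of $\Xi_n$ under $\Prob^t$ converges weakly, in probability, to the law of $\Sine$ if and only if $m_n/n\to0$.
\end{theorem}

In this section $\Prob$ denotes the canonical ensemble. Again $E=0$, and we choose $[-2\ell,2\ell]\subset(x_-,x_+)$. We use two results of \cite{BMP}. By Corollary 1.6 there, all eigenvalues lie in $[x_--1,x_++1]$ with probability tending to one. By Theorem 1.1 there, for $|x|\le2\ell$, $0<\eta\le\eta_0$ and $q\ge1$,
\begin{equation}\label{ll}
\|s(x+\ii\eta)-s_\mu(x+\ii\eta)\|_q\le C\Big(\frac{\sqrt q}{n\eta}+\frac qn\Big).
\end{equation}

\subsection{Universality for $m=o(n)$}

Suppose that convergence fails. Then along a subsequence there are events $\mathcal B_n$, determined by $T$ and with probability bounded below, such that the law of $\Xi_n$ given $\mathcal B_n$ stays away from $\Sine$. The measure $\Prob(\,\cdot\mid\mathcal B_n)$ is an ensemble of order $m$. It inherits conditions (a) and (b) of Proposition \ref{crit} from $\Prob$. So it suffices to verify these conditions under $\Prob$.

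We may increase $m$ to $\max(m,\lceil\log n\rceil)$. Then $m\to\infty$ and $N=n/m\to\infty$, and (a) follows from \eqref{ll}. For (b) we must allow for gaps of length $1/m$ in the spectrum, because $N$ may grow arbitrarily slowly. Such gaps occur only far from $0$, where the factor $e^{2h(mx)}$ in $\omega$ compensates for them.

We need two consequences of \eqref{ll}. First, let $I=[x-\eta,x+\eta]$ have length $D/n$, with $|x|\le2\ell$ and $\eta\le\eta_0$. For $0<\vartheta<1$,
\[
\Im s(x+\ii\vartheta\eta)\le\frac{L(I)}{\vartheta\eta}+2\vartheta\Im s(x+\ii\eta).
\]
Here $\Im s_\mu$ is bounded above and away from zero. Fixing a small $\vartheta$ and using \eqref{ll} with $q=16$, we get
\begin{equation}\label{count}
\Prob\big(nL(I)<c_1D\big)\le CD^{-16}.
\end{equation}
Second, the canonical two-point function satisfies
\begin{equation}\label{two}
R_{2,n}(x+\xi_1/n,\ x+\xi_2/n)\le Cn^2\qquad(|x|\le2\ell,\ |\xi_1|,|\xi_2|\le1).
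\end{equation}
Indeed, $e^{-\beta nU(x+\xi/n)/2}$ varies by a bounded factor for $|\xi|\le1$. Apply Lemma \ref{prod}, centred at $x$, with $k=2$ and $\alpha=0$, and integrate over the other $n-2$ eigenvalues. This bounds $n^{-2}R_{2,n}$ by $C\,\E\exp(C|s(x+\ii/n)|)$, which is bounded by \eqref{ll}.

Consider now the following two properties.
\begin{enumerate}
\item[(i)] Every cell $[jc_0/m,(j+1)c_0/m]$, $j\in\mathbb Z$, which meets $J\cap[-N/m,N/m]$ contains at least $c_1c_0N$ eigenvalues.
\item[(ii)] For every integer $j$ with $N^2-1\le|j|\le n\ell+1$, the interval $\{|nx-j|\le|j|^{1/8}\}$ contains at least $D_j=\lceil c_1|j|^{1/8}\rceil$ eigenvalues, and no two of its eigenvalues are within $j^{-2}/n$ of each other.
\end{enumerate}
By \eqref{count} and \eqref{two}, the probability that (i) or (ii) fails is at most
\[
CN^{-15}+C\sum_{|j|\ge N^2-1}|j|^{-2+1/8}\longrightarrow0 .
\]
Assume that both hold. Let $\|p\|_W=1$, and take $x_*$ from Lemma \ref{poly}. If $|x_*|\le N/m$, then (i) and \eqref{cell} give $mL(\omega|p|^2)\ge c$.

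Otherwise let $j$ be the integer nearest to $nx_*$. Take $D=D_j$ of the eigenvalues in (ii), say $y_1,\dots,y_D$. They lie within $CD/n$ of $x_*$. Interpolate $p$ at these nodes. By \eqref{bern}, the error at $x_*$ satisfies
\[
\bigg|\frac1{2\pi\ii}\oint_{|\zeta-x_*|=D/m}\frac{p(\zeta)}{\zeta-x_*}\prod_{l=1}^D\frac{x_*-y_l}{\zeta-y_l}\,d\zeta\bigg|
\le e^{CD}\Big(\frac CN\Big)^D|p(x_*)|\le\frac{|p(x_*)|}2
\]
for large $n$. By the separation in (ii), each Lagrange basis polynomial is at most $(CDj^2)^D$ in modulus at $x_*$. Also $W(y_l)\ge e^{-CD}W(x_*)$. So for large $n$ some node $y$ satisfies $|p(y)|W(y)\ge\exp(-|j|^{1/6})$.

Since $N^2\le|j|+1$, we have $m|y|\ge|j|/(2N)\ge|j|^{1/2}/4$. Hence $h(my)\ge\sqrt{m|y|/2}\ge|j|^{1/4}/3$. The single eigenvalue $y$ thus gives
\[
mL(\omega|p|^2)\ge N^{-1}\exp\big(\tfrac23|j|^{1/4}-2|j|^{1/6}\big)\ge1
\]
for large $n$. This proves (b), and with it the sufficiency in Theorem \ref{many}.

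\subsection{Non-universality for $m$ of order $n$}

Suppose that $m\ge cn$ along a subsequence. Choose $R$ with $[x_--1,x_++1]\subset[-R,R]$. Let $j$ be the largest odd integer with $2j\le m$, and put
\[
p(x)=\Big(\frac{\sin(j\arcsin(x/R))}{jx/R}\Big)^2 .
\]
Since $j$ is odd, $p$ extends to a polynomial of degree $2j-2$ which is nonnegative on $\R$. It satisfies $p\ge4/\pi^2$ on $[-R/n,R/n]$, and $p\le C/(1+n^2x^2)$ on $[-R,R]$.

The sum $\sum_ip(\lam_i)$ is a function of $T$. With probability tending to one it is at most $C\Im s(\ii/n)$, so it is tight by \eqref{ll}. Hence there is a constant $K$ such that, with probability at least $1/2$ over $t$, \emph{every} configuration with $T=t$ has at most $K$ eigenvalues in $[-R/n,R/n]$.

On the other hand, $\Sine$ has more than $K$ points in any given open interval with positive probability. In fact the probability of at least $K$ points is $\exp(-\frac\beta2K^2\log K+O(K^2))$ as $K\to\infty$ \cite{HV}. Having more than $K$ points in an open interval is a vaguely open event, so the laws which give it positive probability form a weak neighbourhood of $\Sine$. The law of $\Xi_n$ under $\Prob^t$ lies outside this neighbourhood with probability at least $1/2$. This completes the proof of Theorem \ref{many}. \qed

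\section{Conclusions}

Under assumption (A), exact polynomial trace constraints leave all bulk correlation functions universal, for every $\beta>0$. This remains true when the RTE has no equivalent canonical ensemble. For values typical of a regular one-cut ensemble, one can fix $o(n)$ moments without changing the local bulk law, but not a positive fraction of them. The criterion behind both results, Proposition \ref{crit}, reflects the scale $1/m$ on which $m$ traces resolve the spectrum.

We have not treated spectral edges, zeros of the density, or the macroscopic fluctuations computed in \cite{AV}. For growing $m$, Theorem \ref{many} concerns convergence in law and typical values of the traces. It makes no claim about every prescribed sequence of values.

\appendix

\section{Weighted polynomials}\label{A}

The functions $g$ and $h$ are Lipschitz on $\C$. On $\R$ they are smooth, with bounded derivatives of every positive order. On $\R$ they are also even and nondecreasing in $|x|$. For $g$ this holds because $\nu_0$ is a mixture of uniform laws on symmetric intervals. Thus
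\begin{equation}\label{gh}
g(x)\ge g(0)=0,\qquad h(x)\ge\sqrt{|x|/2},\qquad |\omega^{(j)}(x)|\le C_jm^j\omega(x),
\end{equation}
and $\log W$ is $Cm$-Lipschitz on $\C$. The Lipschitz bound and Cauchy's estimate give \eqref{bern}.

To locate $x_*$ we use the maximum principle, as is standard for weighted polynomials \cite{ST}. The function $\log(|p|W)$ is subharmonic in both open half-planes and tends to $-\infty$ at infinity. So its maximum is attained on $\R$. Likewise $\log|p|-mg$ is subharmonic off $J$, and attains its maximum at some $x_0\in J$. For real $x\notin J$ we have $h(mx)\ge h(mx_0)$, and so $|p(x)|W(x)\le|p(x_0)|W(x_0)$. Hence $x_*$ can be chosen in $J$.

By \eqref{bern} there is $c_0>0$ such that $|p|\ge|p(x_*)|/2$ and $W\ge W(x_*)/2$ within distance $c_0/m$ of $x_*$. Since $\omega\ge W^2$, this gives \eqref{cell} and proves Lemma \ref{poly}. \qed

\section{The tangent vector field}\label{B}

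We prove Lemma \ref{loop}. Write $h$ for $h(mx)$, and put $z=w/n$. For large $n$ we have $m|z|\le1/2$. Let $\theta$ be smooth, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Put $\psi(x)=\theta(mx)/(x-z)$. Where $\gamma>0$ there is a unique $p\in\mathcal P_m$, depending smoothly on $\lam$, such that
\begin{equation}\label{orth}
\Psi=\psi-\omega p\quad\text{satisfies}\quad L(\Psi Q)=0\ \text{ for all }Q\in\mathcal P_m .
\end{equation}
The field $X_i=\Psi(\lam_i)$ satisfies \eqref{tang}. All estimates below are made on $\mathcal G_{c/2}$, where
\begin{equation}\label{mass}
L\Big(\frac m{1+m^2x^2}\Big)=\Im s_*\le C,\qquad L(|x-z|^{-2})\le Cn\Lambda .
\end{equation}

\emph{Size of the correction.} Define $f$ and $F$ by
\begin{equation}\label{dec}
\Psi(x)=\frac1{x-z}-\frac1{x-\ii/m}+f(x),\qquad f(x)=\frac{mF(\arctan mx)}{1+m^2x^2}.
\end{equation}
Let $F_0$ be defined in the same way with $\psi$ in place of $\Psi$. In the variable $u=mx$,
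\[
F_0=(1+u^2)\Big(\frac{\theta(u)-1}{u-mz}+\frac1{u-\ii}\Big).
\]
For $|u|\ge2$ this equals $(\ii-mz)(u+\ii)/(u-mz)$. So $F_0$ is bounded in $C^2(\R/\pi\mathbb Z)$, and $|L(\psi)|\le C\Lambda$ by \eqref{mass}. For $Q\in\mathcal P_m$,
\[
L(\psi Q)=Q(z)L(\psi)+L\Big(\theta(mx)\frac{Q(x)-Q(z)}{x-z}\Big)=O(\Lambda\|Q\|_W),
\]
by \eqref{bern}, \eqref{mass} and $W(0)=e^{-6}$. Let $Q$ be the polynomial whose coefficients are conjugate to those of $p$. Then \eqref{orth} gives
\[
\gamma\|p\|_W^2\le mL(\omega|p|^2)=mL(\psi Q)\le Cm\Lambda\|p\|_W .
\]
Thus $\|p\|_W\le Cm\Lambda$. Since $\omega/W\le e^{-4h}$ on $\R$, \eqref{bern} and \eqref{gh} imply
\[
|(\omega p)^{(j)}|\le C_j\Lambda m^{j+1}e^{-4h}.
\]
Consequently
\begin{equation}\label{size}
\|F\|_{C^2}\le C\Lambda,\qquad L\big(e^{2h}(|\Psi'|+m|\Psi|)\big)\le Cn\Lambda .
\end{equation}
For the second bound we used \eqref{mass} and $|\psi'|+m|\psi|\le C|x-z|^{-2}$.

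By \eqref{dec}, $\Psi-(x-z)^{-1}=O(m\Lambda)$ on $\R$. With $z'=w'/n$ we have $XS(w')=-L(\Psi\,(x-z')^{-2})$ and
\[
n^{-2}L\big((x-z)^{-1}(x-z')^{-2}\big)=\partial_{w'}\frac{S(w)-S(w')}{w-w'} .
\]
Together with \eqref{mass} this proves \eqref{L2}.

\emph{The divergence.} Let $K(x,y)$ be the reproducing kernel of $\mathcal P_m$ for the measure $\sum_i\omega(\lam_i)\delta_{\lam_i}$, and put $\kappa(x)=K(x,x)$. Differentiating \eqref{orth} in $\lam_i$ gives
\[
(\Psi Q)'(\lam_i)=\sum_j\omega(\lam_j)(\partial_ip)(\lam_j)Q(\lam_j).
\]
Taking $Q=K(\lam_i,\cdot)$, we find $(\partial_ip)(\lam_i)=(\kappa\Psi'+\frac12\kappa'\Psi)(\lam_i)$. Hence
\begin{equation}\label{div}
\sum_i\partial_iX_i=nL(\Psi')-nL\big(\omega\kappa\Psi'+\tfrac12\omega\kappa'\Psi\big).
\end{equation}
A polynomial $Q$ of unit norm for the above measure has $\|Q\|_W^2\le\eps/\gamma$. For an orthonormal basis $Q_j$, \eqref{bern} therefore gives $\sum_jQ_j^2\le C\eps W^{-2}$ and $\sum_jQ_j'^2\le C\eps m^2W^{-2}$. Thus
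\[
\omega\kappa\le C\eps e^{2h},\qquad\omega|\kappa'|\le C\eps me^{2h}.
\]
By \eqref{size} the last term in \eqref{div} is $O(\eps n^2\Lambda)$. By \eqref{dec} and \eqref{mass}, $L(\Psi')=-s'(z)+O(m\Lambda)$. With $B$ as in \eqref{Bdef}, we arrive at
\begin{equation}\label{DX}
\frac2{\beta n^2}\mathcal DX=B(\Psi)-\big(\tfrac2\beta-1\big)S'(w)+O(\eps\Lambda).
\end{equation}

\emph{The interaction term.} From \eqref{dec}, $B(\Psi)=-S(w)^2+s_*^2+B(f)$. Put $u=\tan\alpha$, $v=\tan\alpha'$ and $\tilde f(u)=F(\alpha)/(1+u^2)$. Then
\[
\frac{\tilde f(u)-\tilde f(v)}{u-v}+\frac{v\tilde f(u)}{1+v^2}+\frac{u\tilde f(v)}{1+u^2}
=\frac{\cot(\alpha-\alpha')\,(F(\alpha)-F(\alpha'))}{(1+u^2)(1+v^2)} .
\]
Set $u=mx_1$, $v=mx_2$ and integrate against $m^2L\otimes L$. This gives
\[
B(f)+2L(f)\Re s_*=\iint\cot(\alpha-\alpha')\,(F(\alpha)-F(\alpha'))\,\hat L(d\alpha)\hat L(d\alpha').
\]
The kernel on the right has bounded-Lipschitz norm $O(\Lambda)$ by \eqref{size}. Its integral against $d\alpha\,d\alpha'$ is zero, as one sees by integrating first at fixed $\alpha-\alpha'$. So the right side is $O(\delta_*\Lambda)$. The case $Q=1$ of \eqref{orth} gives $L(f)=s_*-S(w)$. Therefore
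\[
B(\Psi)=-(S(w)-s_*)(S(w)-\bar s_*)+O(\delta_*\Lambda),
\]
and \eqref{DX} becomes \eqref{L1}.

\emph{The cutoff.} For each $n$ take a finite net in $\{\|Q\|_W=1\}$ and a number $A$, and put
\[
\tilde\gamma=-A^{-1}\log\sum_{Q\text{ in the net}}\exp\big[-AmL(\omega|Q|^2)\big].
\]
For a fine net and large $A$ we have $|\tilde\gamma-\gamma|\le c/8$ on all of $\R^n$. The derivative $X\tilde\gamma$ is a convex combination of the numbers $mL(\Psi\,(\omega|Q|^2)')$. By \eqref{bern} and \eqref{size},
\[
|X\tilde\gamma|+|Xs_*|+|X\bar s_*|\le Cm^2L(e^{2h}|\Psi|)\le C\eps n^2\Lambda .
\]
Take $\chi=\chi_1(\tilde\gamma)\chi_2(|s_*|^2)$ with fixed smooth cutoffs. Here $\chi_1$ rises from $0$ to $1$ on $[5c/8,7c/8]$, and $\chi_2$ falls from $1$ to $0$ on $[c^{-2},4c^{-2}]$. This gives \eqref{L3}. \qed

\section{Products with real zeros}\label{Cc}

To prove Lemma \ref{prod}, divide $P$ by a constant so that $\prod_j|\xi_i-\eta_j|$ is replaced by $|Q(\xi_i)|$, where
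\[
Q(\zeta)=\prod_j\Big(1-\frac{\zeta-\ii}{\eta_j-\ii}\Big).
\]
We have $|1-u|\le\exp(-\Re u+|u|^2/2)$ and $\sum_j|\eta_j-\ii|^{-2}\le\Lambda_\eta$. So $|Q|\le e^{C\Lambda_\eta}$ on any fixed complex disc, and the same bound holds for $Q'$. Hence the H\"older norm of the normalized $P$ is at most $e^{C\Lambda_\eta}$.

The function
\[
\eta\mapsto\frac12\int_{-1}^1\log\frac{|\xi-\eta|}{|\ii-\eta|}\,d\xi
\]
is continuous on $\R$ and is $O(\eta^{-2})$ at infinity. Summing over $j$ gives $\int_{-1}^1\log|Q|\ge-C\Lambda_\eta$. By Jensen's inequality, $\int_{[-1,1]^k}P\ge e^{-C\Lambda_\eta}$. The two bounds prove the lemma. \qed

\begin{thebibliography}{99}

\bibitem{PS} L. Pastur and M. Shcherbina, Bulk universality and related properties of Hermitian matrix models, \emph{J. Stat. Phys.} \textbf{130} (2008) 205.

\bibitem{BEY} P. Bourgade, L. Erd\H os and H.-T. Yau, Universality of general $\beta$-ensembles, \emph{Duke Math. J.} \textbf{163} (2014) 1127.

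\bibitem{Sh} M. Shcherbina, Change of variables as a method to study general $\beta$-models: bulk universality, arXiv:1310.7835.

\bibitem{Mehta} M.L. Mehta, \emph{Random Matrices}, Academic Press 1991.

\bibitem{ACMV} G. Akemann, G.M. Cicuta, L. Molinari and G. Vernizzi, \emph{Phys. Rev.} \textbf{E59} (1999) 1489; \textbf{E60} (1999) 5287.

\bibitem{AV} G. Akemann and G. Vernizzi, Macroscopic and microscopic (non-)universality of compact support random matrix theory, arXiv:hep-th/0002148.

\bibitem{GG} F. G\"otze and M. Gordin, Limit correlation functions for fixed trace random matrix ensembles, \emph{Comm. Math. Phys.} \textbf{281} (2008) 203.

\bibitem{LZ} D.-Z. Liu and D.-S. Zhou, Some universal properties for restricted trace Gaussian orthogonal, unitary and symplectic ensembles, arXiv:0905.4932.

\bibitem{ACV} G. Akemann, M. Cikovic and M. Venker, Universality at weak and strong non-Hermiticity beyond the elliptic Ginibre ensemble, arXiv:1610.06517.

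\bibitem{Joh} K. Johansson, On fluctuations of eigenvalues of random Hermitian matrices, \emph{Duke Math. J.} \textbf{91} (1998) 151.

\bibitem{BH} P. Bourgade and J. Huang, Loop equations characterize random matrix statistics, arXiv:2607.07617.

\bibitem{Ri} V. Riabov, Loop equations characterize the Hua--Pickrell, Sine and Airy processes for all $\beta>0$, arXiv:2612.46321.

\bibitem{BMP} P. Bourgade, K. Mody and M. Pain, Optimal local law and central limit theorem for $\beta$-ensembles, arXiv:2103.06841.

\bibitem{BG} G. Ben Arous and A. Guionnet, Large deviations for Wigner's law and Voiculescu's non-commutative entropy, \emph{Probab. Theory Related Fields} \textbf{108} (1997) 517.

\bibitem{KPT} Z. Kabluchko, J. Prochno and C. Th\"ale, Sanov-type large deviations in Schatten classes, arXiv:1808.04862.

\bibitem{Nam} K. Nam, Large deviations and localization of the microcanonical ensembles given by multiple constraints, \emph{Ann. Probab.} \textbf{48} (2020) 2525.

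\bibitem{DKM} P. Deift, T. Kriecherbauer and K.T.-R. McLaughlin, New results on the equilibrium measure for logarithmic potentials in the presence of an external field, \emph{J. Approx. Theory} \textbf{95} (1998) 388.

\bibitem{ST} E.B. Saff and V. Totik, \emph{Logarithmic Potentials with External Fields}, Springer 1997.

\bibitem{VV} B. Valk\'o and B. Vir\'ag, Continuum limits of random matrices and the Brownian carousel, \emph{Invent. Math.} \textbf{177} (2009) 463.

\bibitem{HV} D. Holcomb and B. Valk\'o, Overcrowding asymptotics for the $\Sine$ process, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} \textbf{53} (2017) 1181.

\end{thebibliography}
\end{document}
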